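# ON THE EXACT GROWTH OF THE STABILITY CONSTANT OF CUBIC SMOOTHING SPLINES WITH RANDOM SAMPLING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $n$ sampling points be drawn independently from a continuous density on $[0,1]$ with minimum $\omega_0>0$. For a deterministic smoothing parameter $\lambda_n$, put $r=n^{-1}(\omega_0^3\lambda_n)^{-1/4}\log n$. We show that the maximum norm of the cubic smoothing spline operator is bounded in probability if and only if $r$ is bounded. If $r\to\infty$ and $\log r=o(\log n)$, the norm is asymptotic in probability to $r^2/(256\sqrt{2\log r})$. When the spline is evaluated only at the sampling points, the supremum of the norm over all smoothing parameters is asymptotic in probability to $\sqrt{\log n/(2\log\log n)}$.*

## 1. INTRODUCTION

Let $x_1,\dots,x_n$ be distinct design points in $[0,1]$, carrying data $d_1,\dots,d_n$, and let $\lambda>0$. The cubic smoothing spline $s$ is the function in $H^2[0,1]$ that minimizes

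$$\frac1n\sum_{i=1}^n (s(x_i)-d_i)^2+\lambda\int_0^1 s''(x)^2\,dx. \tag{1.1}$$

Its sensitivity to bounded errors in the data is measured by

$$\Lambda(y)=\max_{|d|_\infty\le1}|s(y)|,\qquad \Lambda_n(\lambda)=\max_{0\le y\le1}\Lambda(y),\qquad \Lambda_n^0(\lambda)=\max_i\Lambda(x_i). \tag{1.2}$$

Thus $\Lambda_n$ is the best constant in the estimate $\|s\|_\infty\le C|d|_\infty$, and $\Lambda_n^0$ is the largest absolute row sum of the smoother matrix.

Anderssen, de Hoog and Wahlbin [1] bounded $\Lambda_n$ through the decay of the energy of the Green's function. Their first application is to "$\lambda^{1/4}$ almost-regular" meshes, whose irregularities average out over intervals of length comparable to $\lambda^{1/4}$. Such meshes exist for $\lambda\ge n^{-4}$, and $\Lambda_n$ is bounded on them. We ask how far this hypothesis can be weakened, and how much the energy estimate loses when it fails. For random designs both questions have exact answers.

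Assume that the $x_i$ are independent, with a continuous density $\omega$ on $[0,1]$ such that $\omega_0=\min\omega>0$. Put

$$r=\frac{\log n}{n\,(\omega_0^3\lambda)^{1/4}}. \tag{1.3}$$

This is the ratio of $\log n/(n\omega_0)$, the size of the largest gap, to the bandwidth $(\lambda/\omega_0)^{1/4}$. The technique of [1] gives $\Lambda_n\le C\max(1,r^2)$ with probability tending to one; see Lemma 4.1. We prove the following.

**THEOREM 1.1.** *Let $\lambda=\lambda_n>0$ be a deterministic sequence.*

*(i) $\Lambda_n(\lambda_n)$ is bounded in probability if and only if $r$ is bounded.*

*(ii) If $r\to\infty$ and $\log r=o(\log n)$, then*

$$\Lambda_n(\lambda_n)\sim\frac{r^2}{256\sqrt{2\log r}}\qquad\text{in probability.} \tag{1.4}$$

**THEOREM 1.2.** *In probability,*

$$\sup_{\lambda>0}\Lambda_n^0(\lambda)\sim\sqrt{\frac{\log n}{2\log\log n}}. \tag{1.5}$$

*The same asymptotics hold for $\Lambda_n^0(\lambda_n)$ with $\lambda_n=n^{-4}(\log n)^3(\log\log n)^{-5/4}$.*

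Here $\sim$ means that the ratio tends to one.

For these designs, stability ends exactly where almost-regularity ends, at $\lambda\asymp(n^{-1}\log n)^4$. Below that level, and throughout the rest of the range $\lambda\ge n^{-4}$, the energy bound can be improved by a factor of order $\sqrt{\log r}$ and by no more. For the uniform density and $\lambda=n^{-4}$, for example,

$$\Lambda_n\sim\frac{(\log n)^2}{256\sqrt{2\log\log n}}.$$

The lower bound in (1.4) comes from a tight cluster of about $\log n/(8\log r)$ points. The cluster lies between two gaps whose lengths are $3/16$ and $9/16$ of the largest gap. It detects a steep slope in the data, and the spline carries that slope into the longer gap. Most of the work goes into showing that no other configuration in the sample is asymptotically worse.

Earlier estimates of the spline weights, such as those of Silverman [9] and Nychka [8], need the design to be close to a limiting distribution on the scale of the bandwidth. For random designs, Eggermont and LaRiccia [5] compare the discrete and continuous quadratic forms when $\lambda^{1/4}$ is at least a multiple of $n^{-1}\log n$. On a smaller range they deduce uniform error bounds under random noise. All of this concerns bounded $r$. That close knots can destabilize spline interpolation is classical; see de Boor [3]. We know of no earlier determination of the growth of the quantities (1.2) for random designs.

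Three ideas are borrowed. Lemma 4.1 is the energy argument of [1]. Lemma 2.1 adapts the geometric decay of cubic null splines, due to Birkhoff and de Boor [2], [4], with zeros taking the place of knots. The counting in Lemmas 4.2 and 4.3 follows the principle of the Erdős–Rényi law [6]. The resulting search for the most effective rare configuration is in the spirit of Lifshitz [7].

We do not treat penalties of other orders or rates of convergence in (1.4) and (1.5). When $r$ grows like a power of $n$ we prove instability, but not an asymptotic formula.

We now fix notation. Put $T=\log n$, and from here on measure length in units of $T/(n\omega_0)$. The interval $[0,1]$ becomes $\Omega=[0,n\omega_0/T]$. Up to a constant factor, (1.1) becomes

$$\int (s-d)^2\,d\nu+\|s''\|^2,\qquad \nu=w\sum_i\delta_{x_i},\qquad w=\frac{r^4}{T}, \tag{1.6}$$

where $\|\cdot\|$ is the $L^2$ norm. The quantities (1.2) are unchanged. Extending $s$ linearly, we may minimize over all functions on $\mathbb R$ with second derivative in $L^2$.

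The number of design points in a set $A$ is $N(A)$, and its Lebesgue measure is $|A|$. The design has intensity $\rho$ on $\Omega$, with

$$T\le\rho\le\bar c\,T,\qquad \bar c=\max\omega/\omega_0.$$

Constants $C$ do not depend on $n$ or $\lambda$. "With high probability" means with probability tending to one.

Sections 2 and 3 are deterministic. Section 2 reduces $\Lambda(y)$ to contributions from near the zeros of the Green's function, and Section 3 bounds the energy that can be stored there. Section 4 determines which gaps and clusters occur in a random design. Theorem 1.1 is proved in Section 5 and Theorem 1.2 in Section 6.

## 2. THE ZEROS OF THE GREEN'S FUNCTION

In this section the $n\ge2$ design points and the weight $w>0$ are arbitrary. Our goal is the estimate in Theorem 2.1 below.

The Green's function $g$ centered at $y$ is defined by

$$\int gv\,d\nu+\int g''v''\,dx=v(y)\qquad\text{whenever } v''\in L^2(\mathbb R). \tag{2.1}$$

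The Euler equation for (1.6) gives $s(y)=w\sum_i d_i\,g(x_i)$. Hence

$$\Lambda(y)=\int|g|\,d\nu,\qquad G:=g(y)=\int g^2\,d\nu+\|g''\|^2>0. \tag{2.2}$$

The function $g$ is a $C^2$ cubic spline, $g''$ has compact support, and

$$g''''=\delta_y-g\nu. \tag{2.3}$$

In particular, $g''$ is concave on every interval that avoids $y$ and on which $g>0$.

The *energy* of $g$ in a set $I$ is $\int_Ig^2\,d\nu+\int_I(g'')^2\,dx$. Let $Q(x)$ be the energy in $(x,\infty)$ if $x>y$, and in $(-\infty,x)$ if $x<y$. We argue on the right of $y$; reflection gives the statements on the left. Integration by parts yields

$$Q(x)=g(x)g'''(x+)-g'(x)g''(x),\qquad x>y. \tag{2.4}$$

At a zero $z>y$ we therefore have $-g'(z)g''(z)=Q(z)\ge0$.

Every zero is simple. Indeed, $g(z)=g'(z)=0$ would give $Q(z)=0$, so that $g=0$ on $[z,\infty)$. Since $g'''$ jumps by $-wg(x_i)$ at each $x_i>y$, the function would then vanish on $[y,\infty)$, contrary to $G>0$.

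Thus there are finitely many zeros, which we label

$$\dots<z_{-2}<z_{-1}<y<z_1<z_2<\dots.$$

Zeros that do not exist are placed at $\pm\infty$. We call the components of $\{g\ne0\}$ *lobes*.

**LEMMA 2.1.** *For finite $z_j$, $j\ge1$, put $m_j=|g''(z_j)|$. Then $|g''|\le m_j$ on $(z_j,z_{j+1})$. If $z_{j+1}$ is finite, then*

$$m_{j+1}\le m_j/2,\qquad Q(z_{j+1})\le Q(z_j)/2.$$

*Proof.* After a change of sign we may assume $g>0$ on the lobe. Then $g''$ is concave there, and $g''(z_j)=-m_j$ by (2.4). If $z_{j+1}=\infty$, then $g''$ is eventually zero. It is therefore nondecreasing, and $-m_j\le g''\le0$.

Otherwise rescale the lobe to $(0,1)$, and put

$$\psi(t)=g''(t)+m_j(1-t).$$

This function is concave, with $\psi(0)=0$ and $\psi(1)=m_{j+1}$, so $\psi\ge0$. Since $\int_0^1tg''\,dt=g'(1)<0$,

$$\int_0^1t\psi\,dt\le m_j/6. \tag{2.5}$$

Inserting $\psi(t)\ge m_{j+1}t$ gives $m_{j+1}\le m_j/2$. Also, $\psi$ dominates a triangle with base $[0,1]$ and height $\max\psi$, so $\int t\psi\,dt\ge\frac16\max\psi$. Hence $0\le\psi\le m_j$, and $|g''|\le m_j$.

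Finally, by (2.5),

$$g'(0)+g'(1)=\int_0^1(2t-1)g''\,dt=\int_0^1(2t-1)\psi\,dt+\frac{m_j}6\ge\int_0^1(3t-1)\psi\,dt.$$

The last integral is nonnegative, because $\psi(t)/(1-t)$ is nondecreasing and $\int_0^1(3t-1)(1-t)\,dt=0$. Thus $|g'(1)|\le g'(0)$. Since $Q=|g'g''|$ at zeros, the proof is complete. □

We next examine the central lobe $(\alpha,\beta)=(z_{-1},z_1)$.

**LEMMA 2.2.** *We have $\|g''\|_\infty\le(3G)^{1/3}$. Moreover,*

$$g(x)\ge G\Big(\frac{\beta-x}{\beta-y}\Big)^3,\qquad y\le x<\beta, \tag{2.6}$$

*where the right side means $G$ if $\beta=\infty$. The reflected inequality holds on $(\alpha,y]$.*

*Proof.* The function $g''$ is concave on $(\alpha,y]$ and on $[y,\beta)$. It is nonnegative at $\alpha$ and $\beta$, where its value at infinity is taken to be zero.

If $\beta=\infty$, then $g''\le0$ on $[y,\infty)$, as in the preceding proof. A positive concave function on $[y,\infty)$ is nondecreasing, so (2.6) holds.

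If $\beta$ is finite, put $f(u)=g(\beta-u)$. Then

$$\frac{f(u)}{u^3}=\frac{f'(0)}{u^2}+\int_0^1(1-t)\frac{f''(tu)}{u}\,dt.$$

Here $f'(0)>0$, and $f''$ is concave with $f''(0)\ge0$. Both terms are therefore nonincreasing for $0<u\le\beta-y$, which proves (2.6).

Next, $g''(y)\le0$. We have just seen this when the lobe is unbounded. If it is bounded, $g''(y)>0$ would make $g$ convex on $[\alpha,\beta]$, which is incompatible with $G>0$.

Concavity on $(\alpha,y]$ now gives $g'''(y-)\le0$. By (2.3), $g'''\le1$ on $(y,\beta)$, and so

$$\big((g'')^3\big)'\le3(g'')^2\qquad\text{on }(y,\beta).$$

Integration over $(y,x)$ gives $g''(x)^3\le3G$, and integration over $(x,\beta)$ gives $-g''(x)^3\le3G$. Reflection and Lemma 2.1 extend this bound to the whole line. □

Let $Z_\varepsilon$ be the set of points within distance $\varepsilon$ of a zero of $g$. Let $\nu^*(\varepsilon)$ be the largest $\nu$-mass of a closed interval of length $\varepsilon$.

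Consider a lobe $J=(z,z')$ that is not contained in $Z_\varepsilon$. By (2.3), for almost every $t\in(0,\varepsilon)$,

$$\int_{J\setminus Z_\varepsilon}|g|\,d\nu\le \mathbf 1_J(y)\pm\big(g'''(z+t)-g'''(z'-t)\big).$$

The sign is that of $g$ on $J$, and the term belonging to an infinite endpoint is omitted. Averaging over $t$ bounds the right side by $\mathbf 1_J(y)+4\varepsilon^{-1}\sup_J|g''|$. By the two lemmas, these suprema have sum at most $5(3G)^{1/3}$. Consequently

$$\int_{\mathbb R\setminus Z_\varepsilon}|g|\,d\nu\le1+30\,G^{1/3}/\varepsilon.$$

Now let $x>y$. By Lemma 2.1, the successive pieces into which the zeros cut $(x,\infty)$ have energies at most

$$Q(x),\quad Q(x),\quad Q(x)/2,\quad Q(x)/4,\ \dots$$

Each piece meets $Z_\varepsilon$ in a set of mass at most $2\nu^*(\varepsilon)$. Applying the Cauchy–Schwarz inequality to each piece gives

$$\int_{Z_\varepsilon\cap(x,\infty)}|g|\,d\nu\le7\big(\nu^*(\varepsilon)Q(x)\big)^{1/2}.$$

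We have proved the following.

**THEOREM 2.1.** *Let $\varepsilon>0$ and $x_-<y<x_+$, and put $A=Z_\varepsilon\cap[x_-,x_+]$. Then*

$$\Lambda(y)\le\int_A|g|\,d\nu+1+\frac{30\,G^{1/3}}{\varepsilon}+7\,\nu^*(\varepsilon)^{1/2}\big(Q(x_-)^{1/2}+Q(x_+)^{1/2}\big).\qquad\square$$

## 3. THE ENERGY STORED NEAR THE ZEROS

To use Theorem 2.1 we must estimate $\int_Ag^2\,d\nu$. The bound by $G$ would give the right order in (1.4), but not the right constant. The constant comes from an extremal problem.

**LEMMA 3.1.** *Let $h''\in L^2(\mathbb R)$ and $|\{h\ne0\}|\le L<\infty$. Suppose that $h$ is a cubic polynomial on $[\alpha,\beta]$, with*

$$h(\alpha)=h(\beta)=0,\qquad h'(\alpha)\ge0\ge h'(\beta).$$

*Then, for $\alpha\le y\le\beta$,*

$$h(y)^2\le\frac{L^3}{1728}\|h''\|^2,\qquad\text{and hence}\qquad h(y)-\|h''\|^2\le\frac{L^3}{6912}.$$

*Proof.* If both end slopes vanish, then $h(y)=0$. Otherwise, to prove the first inequality, normalize so that

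$$L=1,\qquad h'(\alpha)=\frac{1+u}2,\qquad h'(\beta)=-\frac{1-u}2,\qquad |u|\le1.$$

Put $b=\beta-\alpha$ and $a=1-b$, and write $y=\alpha+b(1-t)/2$ with $|t|\le1$. Then

$$h(y)=\frac b8(1-t^2)(1+ut).$$

We have $(1+ut)^2\le(1+u^2/3)(1+3t^2)$ and $(1-t^2)^2(1+3t^2)\le256/243$. Therefore

$$h(y)^2\le\frac{4b^2}{243}\Big(1+\frac{u^2}3\Big). \tag{3.1}$$

Suppose a function vanishes at the ends of an interval of length $l$, with slopes $s_0,s_1$ there. The integral of its squared second derivative is then at least $4(s_0^2+s_0s_1+s_1^2)/l$, with equality for the cubic. Thus $[\alpha,\beta]$ contributes $(1+3u^2)/b$ to $\|h''\|^2$.

Let $\alpha-a_1$ and $\beta+a_2$, with $a_1,a_2\ge0$, be the nearest points on either side at which $h=h'=0$. Simple zeros are isolated and so have measure zero. Hence these points exist, and $a_1+a_2\le a$. The two outer intervals contribute at least

$$\frac{(1+u)^2}{a_1}+\frac{(1-u)^2}{a_2}\ge\frac4a,$$

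where $0/0$ is read as zero. It follows that

$$\|h''\|^2\ge b^2D,\qquad D=\frac{1+3u^2}{b^3}+\frac4{ab^2}. \tag{3.2}$$

We claim that $D\ge\frac{256}9(1+u^2/3)$. Both sides are affine in $u^2$, so it suffices to check $u^2=1$ and $u=0$. Note that $ab^3\le27/256$.

- If $u^2=1$, then $D=4/(ab^3)\ge1024/27$.
- If $u=0$ and $b\ge2/3$, then $D=(1+3b)/(ab^3)\ge256/9$.
- If $u=0$ and $b\le2/3$, then $D\ge27/8+27>256/9$.

The claim, (3.1) and (3.2) give the first inequality. The second follows by maximizing a quadratic in $\|h''\|$. □

**THEOREM 3.1.** *Let $g_n$ be Green's functions centered at $0$, belonging to measures $\nu_n$. Suppose that $g_n\to g_\infty$ in $C^1$ on compact sets, with*

$$g_\infty(0)>0,\qquad L=|\{g_\infty\ne0\}|<\infty.$$

*Let $A_n$ lie within distance $\varepsilon_n$ of the zeros of $g_n$, and assume $\varepsilon_n^4\nu_n(A_n)\to0$. Then*

$$\limsup_n\int_{A_n}g_n^2\,d\nu_n\le L^3/6912.$$

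*Proof.* Pass to a subsequence realizing the upper limit. By (2.6) and $L<\infty$, the central lobes $(\alpha_n,\beta_n)$ are uniformly bounded for large $n$. We may assume that $\alpha_n\to\alpha<0$ and $\beta_n\to\beta>0$. Again by (2.6), $g_\infty>0$ on $(\alpha,\beta)$.

Define $h_n$ by replacing $g_n$ on $[\alpha_n,\beta_n]$ with its cubic Hermite interpolant. The signs of the end slopes make this cubic nonnegative, so $g_nh_n\ge0$ everywhere. Also, $g_n''-h_n''$ is orthogonal to $h_n''$. Taking $v=h_n$ in (2.1) gives

$$\int_{A_n}g_nh_n\,d\nu_n\le\int g_nh_n\,d\nu_n=h_n(0)-\|h_n''\|^2. \tag{3.3}$$

The function $g_n-h_n$ and its derivative vanish at every zero of $g_n$. Its second derivative is uniformly bounded, by Lemma 2.2 and the convergence of the Hermite data. Hence $|g_n-h_n|\le C\varepsilon_n^2$ on $A_n$, and

$$\int_{A_n}|g_n|\,|g_n-h_n|\,d\nu_n\le C\varepsilon_n^2\big(\nu_n(A_n)\,g_n(0)\big)^{1/2}\to0.$$

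Finally, $h_n$ converges locally in $C^1$ to a function $h$ that vanishes wherever $g_\infty$ does. This $h$ satisfies the hypotheses of Lemma 3.1, and $\|h''\|\le\liminf\|h_n''\|$. Passing to the limit in (3.3) proves the theorem. □

## 4. GAPS AND CLUSTERS IN A RANDOM DESIGN

We first record what the method of [1] gives. Let $I$ be an interval of length $l$ whose two outer thirds each have $\nu$-mass at least $\sigma$. Then

$$\max_I\big(v^2+l^2(v')^2\big)\le C\Big(\sigma^{-1}\int_Iv^2\,d\nu+l^3\int_I(v'')^2\,dx\Big). \tag{4.1}$$

To see this, choose in each outer third a point where $v^2\le\sigma^{-1}\int_Iv^2\,d\nu$. Then compare $v$ with its linear interpolant at these two points.

**LEMMA 4.1.** *There are $C$ and $p<1$, depending only on $\omega$, such that the following holds with high probability, simultaneously for all $\lambda>0$ and $y\in\Omega$. We have $\Lambda(y)\le C\max(1,r^2)$. If $r\ge1$, then also*

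$$\max_\Omega(|g|+|g'|)\le C,\qquad Q(x)\le Cp^{|x-y|}G. \tag{4.2}$$

*Proof.* Divide $\Omega$ into cells with lengths between $16$ and $32$. By Chernoff's inequalities, the count in a cell differs from its mean by more than a factor two with probability at most $2n^{-2}$. So, with high probability,

$$T|I|/4\le N(I)\le4\bar c\,T|I|\qquad\text{for all intervals }I\subset\Omega\text{ with }|I|\ge128.$$

Put $H=384\max(1,1/r)$. If $H\le|\Omega|$, divide $\Omega$ into intervals $I$ with lengths between $H$ and $2H$. On each of them, the right side of (4.1) with $v=g$ is at most $CH^3$ times the energy in $I$. Taking $I\ni y$ gives $G\le CH^3$. For $r\ge1$ we also obtain the first part of (4.2).

For $I$ to the right of $y$, take $v=\chi g$ in (2.1), where $\chi$ is a standard cut-off rising from $0$ to $1$ across $I$. The energy beyond $I$ is at most

$$\Big|\int_Ig''(2\chi'g'+\chi''g)\,dx\Big|,$$

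and by (4.1) this is at most $C$ times the energy in $I$. Thus $Q$ is multiplied by at most $C/(C+1)$ across each interval. This proves the rest of (4.2). Summing the Cauchy–Schwarz inequality over the intervals gives

$$\Lambda(y)\le C(r^4H\,G)^{1/2}\le C\max(1,r^2).$$

If $H>|\Omega|$ and $n$ is large, then $|\Omega|^3\nu(\Omega)\le C$. Now (4.1) with $I=\Omega$ gives $\Lambda(y)^2\le\nu(\Omega)G\le C$. □

The next lemma says that nearby gaps and clusters compete: the more nearly empty space there is, the fewer points the clusters can hold.

**LEMMA 4.2.** *Let $\varepsilon=\varepsilon_n\to0$ with $\log(1/\varepsilon)=o(T)$. There is a sequence $K_n\to\infty$ such that the following holds with high probability.*

*Let $U,A\subset\Omega$ lie in a common interval of length $K_n$, each being a union of at most $K_n$ intervals. Suppose that $N(U)\le\varepsilon T$ and that the intervals forming $A$ have length at most $2\varepsilon$. Then*

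$$|U|+\frac{N(A)\log(1/\varepsilon)}{T}\le1+\frac1{K_n}. \tag{4.3}$$

*If, in addition, $U$ lies within distance $T$ of an endpoint of $\Omega$, then $|U|\le1/K_n$.*

*Proof.* By a diagonal argument it suffices to treat a fixed $K$ in place of $K_n$. Shrink the intervals of $U$, and enlarge those of $A$, until their endpoints lie in $\varepsilon\mathbb Z$. This changes $|U|$ by at most $2K\varepsilon$ and leaves $|A|\le4K\varepsilon$. There are at most $n^{1+o(1)}$ resulting pairs.

Define $t$ by $e^{-t}=\varepsilon\log(1/\varepsilon)$, so that $t\sim\log(1/\varepsilon)$. For each pair, independence gives

$$\begin{aligned}
\mathbb E\,e^{t(N(A)-N(U))}&\le\exp\int_\Omega\big(e^{t(\mathbf 1_A-\mathbf 1_U)}-1\big)\rho\,dx\\
&\le\exp\big(\bar c\,Te^t|A|-(1-e^{-t})T|U|\big)\\
&=\exp\big(-T|U|+o(T)\big).
\end{aligned}$$

By Markov's inequality and a union bound, with high probability every pair satisfies

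$$T|U|+tN(A)-tN(U)\le\Big(1+\frac1{2K}\Big)T.$$

If $N(U)\le\varepsilon T$, then $tN(U)=o(T)$, and (4.3) follows.

Near the endpoints there are only $n^{o(1)}$ choices of $U$. The same argument, with $A$ empty and $T/(2K)$ on the right, proves the last assertion. □

Conversely, the configurations needed for our lower bounds do occur.

**LEMMA 4.3.** *Fix $a,b,\kappa>0$ with $a+b+\kappa<1$. Let $\delta=\delta_n\to0$ with $\log(1/\delta)=o(T)$, and put*

$$k=\Big\lceil\frac{\kappa T}{2\log(1/\delta)}\Big\rceil,\qquad \zeta=\big(\log(1/\delta)\big)^{-1/2}.$$

*With high probability the origin can be moved so that $[-1,1]\subset\Omega$ and the following hold.*

*(C.1) The interval $(-a,b)$ contains exactly $2k$ design points, namely $k$ in each of the intervals $\pm[(1-\zeta)\delta,\delta]$.*

*(C.2) Each outer third of $[-a-3\zeta,-a]$ and of $[b,b+3\zeta]$ contains at least $\zeta T/2$ points.*

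*If $\delta=T^{-1/2}$, the assertion also holds with (C.1) modified to require exactly one further point, lying in $[(1-\zeta)y_0,y_0]$, where $y_0=\delta\sqrt{2k}$.*

*Proof.* Choose $\eta>0$ such that $\mu=(1+\eta)(a+b)+\kappa<1$. By continuity of $\omega$, there are $n^{1-o(1)}$ disjoint blocks of length $2$ on which $T\le\rho\le(1+\eta)T$.

First replace the sample by a Poisson process of intensity $\rho$, and put the origin at the center of a block. Since $k!\le T^k$ for large $n$, the probability of (C.1) is at least

$$e^{-(1+\eta)(a+b)T}\Big(\frac{(T\zeta\delta)^k}{k!}\Big)^2\ge e^{-(1+\eta)(a+b)T}(\zeta\delta)^{2k}=n^{-\mu+o(1)}.$$

For $\delta=T^{-1/2}$ we have $\delta\ll y_0\to0$, and the further point multiplies this lower bound by $T\zeta y_0\ge1$.

Condition (C.2) is independent of (C.1). Its probability tends to one, because $\zeta T\to\infty$. Distinct blocks are independent, so all of them fail with probability at most $\exp(-n^{1-\mu-o(1)})$.

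Conditioning on a total of $n$ points recovers the original sample. It multiplies the failure probability by at most $C\sqrt n$. □

## 5. APPLICATIONS TO POINTWISE STABILITY

To prove a bound in probability, it is enough to prove it along every sequence of designs belonging to the events of Section 4. We argue in this way, passing to subsequences freely.

Suppose that $r\ge1$ and $\varepsilon\le1$, and fix an integer $K\ge1$. In Theorem 2.1 choose

$$x_-=\max(z_{-K},y-K),\qquad x_+=\min(z_K,y+K).$$

Then $A\subset[y-K,y+K]$ is a union of at most $2K$ intervals of length at most $2\varepsilon$. Lemmas 2.1 and 4.1 give $G\le C$ and $Q(x_\pm)\le C(2^{-K}+p^K)G$. Hence

$$\Lambda(y)\le\int_A|g|\,d\nu+\frac C\varepsilon+c_K\big(\nu^*(\varepsilon)G\big)^{1/2}, \tag{5.1}$$

where $c_K$ depends only on $K$ and $\omega$, and $c_K\to0$ as $K\to\infty$.

### 5.1. The upper bound

Let $r\to\infty$ with $\log r=o(T)$, and put

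$$\tau=\frac{r^2}{\sqrt{2\log r}},\qquad \varepsilon=\frac{\log r}{r^2}.$$

Then $1/\varepsilon=o(\tau)$ and $\log(1/\varepsilon)\sim2\log r$. Since $\nu=r^4N/T$, the inequality (4.3) reads

$$|U|+\nu(A)/\tau^2\le1+o(1). \tag{5.2}$$

Taking $U$ empty shows that $\nu(A)$ and $\nu^*(\varepsilon)$ are at most $(1+o(1))\tau^2$. For any points $y=y_n\in\Omega$, (5.1) therefore gives

$$\frac{\Lambda(y_n)}\tau\le\Big(\frac{\nu(A)}{\tau^2}\int_Ag^2\,d\nu\Big)^{1/2}+Cc_K+o(1). \tag{5.3}$$

By (4.2) and Lemma 2.2, we may assume that $g(y_n+\cdot)$ converges in $C^1$ on compact sets to a function $g_\infty$. If $g_\infty(0)=0$, then $G\to0$, and the first term on the right of (5.3) tends to zero.

Suppose instead that $g_\infty(0)>0$. Let $U$ be a finite union of compact intervals in $\{g_\infty\ne0\}$. Since $\int g^2\,d\nu\le C$, the masses $\nu(y_n+U)$ are bounded. For large $n$, then,

$$N(y_n+U)=O(T/r^4)\le\varepsilon T.$$

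Take first for $U$ a small interval centered at $0$. The length of $(y_n+U)\cap\Omega$ is bounded below. By the last assertion of Lemma 4.2, the distance from $y_n$ to the endpoints of $\Omega$ must tend to infinity.

We may now apply (5.2) to $y_n+U$ for every such $U$. With $L=|\{g_\infty\ne0\}|$, this gives

$$L\le1,\qquad \limsup\,\nu(A)/\tau^2\le1-L.$$

Since $\varepsilon^4\tau^2\to0$, Theorem 3.1 applies, and

$$\limsup\frac{\nu(A)}{\tau^2}\int_Ag^2\,d\nu\le\frac{(1-L)L^3}{6912}\le\frac{27}{256\cdot6912}=\frac1{256^2}.$$

Letting $K\to\infty$ in (5.3), we conclude that $\Lambda_n\le(1+o(1))\,\tau/256$ with high probability.

### 5.2. The lower bound

Here we assume only that $r\to\infty$. Let $\bar r\le r$ satisfy $\bar r\to\infty$ and $\log\bar r=o(T)$, and put $\bar\tau=\bar r^2/\sqrt{2\log\bar r}$. Fix $0<\gamma<1$, and apply Lemma 4.3 with

$$a=\frac{3\gamma}{16},\qquad b=\frac{9\gamma}{16},\qquad \kappa=\frac\gamma4,\qquad \delta=\frac{32}{3\gamma^2\bar\tau}.$$

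Call the $2k$ points in (C.1) the cluster. Let $\sum'$ denote summation over them, and let $\bar x$ be their mean. For large $n$,

$$V:=w\sum{}'(x_i-\bar x)^2\ge2kw(1-\zeta)^2\delta^2\ge(1-o(1))\frac{256}{9\gamma^3}\ge\frac{256}{9\gamma}=\frac4a+\frac4b. \tag{5.4}$$

Take the data $d_i=x_i$ on the cluster and $d_i=0$ elsewhere, so that $|d|_\infty\le\delta$. Let $s_n$ be the smoothing spline.

Fix $\phi\in C_c^\infty(-a,b)$ with $\phi(x)=x$ near $0$. For large $n$ it interpolates the data, so

$$\int(s_n-d)^2\,d\nu+\|s_n''\|^2\le\|\phi''\|^2. \tag{5.5}$$

Apply (4.1) on the two intervals in (C.2), with $l=3\zeta$ and $\sigma=r^4\zeta/2$. Since $\zeta\to0$ and $r^4\zeta^3\to\infty$, both $s_n$ and $s_n'$ tend to zero at $-a$ and at $b$.

Along a subsequence, $s_n$ therefore converges weakly in $H^2(-a,b)$ and strongly in $C^1[-a,b]$. The limit is cubic on each side of $0$. It vanishes at $0$ by (5.5), because the mass of the cluster tends to infinity. So it equals $th$ for some real $t$, where

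$$h(x)=\begin{cases}x(1+x/a)^2,&-a\le x\le0,\\ x(1-x/b)^2,&0\le x\le b.\end{cases}$$

It remains to bound $t$ from below. Test the Euler equation with $\phi(\cdot-\bar x)$. This gives

$$w\sum{}'\big(x_i-s_n(x_i)\big)(x_i-\bar x)=\int s_n''\,\phi''(\cdot-\bar x)\,dx\longrightarrow t\int h''\phi''\,dx=t\Big(\frac4a+\frac4b\Big).$$

Since $\sum'(x_i-\bar x)=0$, the mean value theorem shows that the left side equals $V(1-s_n'(\xi_n))$ for some $|\xi_n|\le\delta$. Now $s_n'(\xi_n)\to t$, so (5.4) yields $|1-t|\le|t|$. Thus $t\ge1/2$.

As $h(b/3)=4b/27$, we obtain

$$\Lambda_n\ge\frac{s_n(b/3)}\delta\ge(1-o(1))\frac{2b}{27\delta}=(1-o(1))\frac{\gamma^3\bar\tau}{256}. \tag{5.6}$$

### 5.3. Proof of Theorem 1.1

For (ii), take $\bar r=r$ in (5.6), let $\gamma\uparrow1$, and combine with Section 5.1.

For (i), Lemma 4.1 shows that $\Lambda_n$ is bounded in probability when $r$ is bounded. Otherwise $r\to\infty$ along a subsequence. There (5.6), with $\bar r=\min(r,T)$, shows that $\Lambda_n\to\infty$ in probability. □

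## 6. APPLICATIONS TO STABILITY AT THE DESIGN POINTS

We turn to Theorem 1.2. Let $y$ be a design point. The entries in its row of the smoother matrix are $q_i=wg(x_i)$, and the diagonal entry is $q=wG$. By (2.2), $\sum_iq_i^2\le q$. Hence

$$0<q\le1,\qquad \sum_{x_i\ne y}q_i^2\le q-q^2\le\frac14,\qquad \|g''\|\le w^{-1/2}. \tag{6.1}$$

Put $\tau_0=\sqrt{T/(2\log T)}$.

### 6.1. The upper bound

For $r\le1$, Lemma 4.1 gives $\Lambda(y)\le C$. For $r\ge1$, use (5.1) with $\varepsilon=T^{-1/2}\log T$. Then $1/\varepsilon=o(\tau_0)$ and $\log(1/\varepsilon)\sim\frac12\log T$.

By (4.3), both $N(A)$ and $\nu^*(\varepsilon)/w$ are at most $(4+o(1))\tau_0^2$. It follows from (6.1) that

$$\int_A|g|\,d\nu\le1+\tfrac12N(A)^{1/2}\le(1+o(1))\tau_0,\qquad \nu^*(\varepsilon)G\le(4+o(1))\tau_0^2.$$

Neither the events used here nor the error terms depend on $\lambda$. Thus, with high probability,

$$\sup_\lambda\Lambda_n^0(\lambda)\le(1+2c_K+o(1))\,\tau_0.$$

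Letting $K\to\infty$ gives the upper bound in (1.5).

### 6.2. The lower bound

For the parameter $\lambda_n$ in Theorem 1.2 we have $w=\omega_0^{-3}(\log T)^{5/4}$. Fix $0<\kappa<1$, and apply the last assertion of Lemma 4.3 with $a=b=(1-\kappa)/3$ and $\delta=T^{-1/2}$. Let $y$ be the further point. Then

$$k\sim\frac{\kappa T}{\log T},\qquad y\sim\delta\sqrt{2k}\sim\sqrt{\frac{2\kappa}{\log T}},\qquad wy^2\to\infty,\qquad wy^3\to0.$$

We keep the notation $\sum'$, $\bar x$ and $\phi$ of Section 5.2, the cluster again consisting of the $2k$ points near $\pm\delta$.

We first show that $q\le\frac12+o(1)$. The linear regression weights

$$e_i=\frac1{2k}+\frac{(y-\bar x)(x_i-\bar x)}{\sum'(x_j-\bar x)^2}$$

reproduce the value at $y$ of every linear function. They satisfy $\sum'e_i^2\to1$, and hence $\sum'|e_i|\le Cy/\delta$.

The difference between $g$ and its tangent at $0$ is at most $|x|^{3/2}\|g''\|$. By (6.1),

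$$\Big|q-\sum{}'e_iq_i\Big|\le Cw^{1/2}\big(y^{3/2}+y\delta^{1/2}\big)\to0.$$

The Cauchy–Schwarz inequality and (6.1) now give $q\le\frac12+o(1)$.

Next take $v=\phi$ in (2.1). For large $n$ this yields

$$y=qy+\sum{}'q_ix_i+O(w^{-1/2}).$$

Since $w^{-1/2}=o(y)$, and $|x_i|\le\delta$ on the cluster,

$$\Lambda(y)\ge\sum{}'|q_i|\ge(1-q-o(1))\frac y\delta\ge\Big(\frac12-o(1)\Big)\sqrt{2k}=\big(\sqrt\kappa-o(1)\big)\tau_0.$$

Letting $\kappa\uparrow1$ completes the proof of Theorem 1.2. □
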